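# Minimax Optimal Feature Screening with Copula Divergence: Sharp Deviation Bounds and Exact Screening Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula Divergence is the $r$-Wasserstein distance between the Gaussianized law of two variables and the standard Gaussian law on the plane. Cheng, Li and Ke (2026) used it to build the screening method CD-Screen, and proved sure screening and rank consistency for $r=1,2$. For $r=2$, their theory requires signals stronger than $n^{-1/4}$. We prove optimal deviation bounds for their estimator, for every $r\ge1$ and with no assumption on the copula. With $p\ge n$ features, CD-Screen ranks correctly once the signal gap is of order $\sqrt{\log p/n}$ for $r<2$, and of order $(\log p/n)^{1/r}\log^{1/2}(e+n/\log p)$ for $r\ge2$. No screening rule can improve either order. When the inactive features are independent of the response and $\log^r n\ll\log p\ll n$, we also find the exact screening boundary for $r=1,2$. For $r=2$ it is $\sqrt{\log p/n}$, with constant one, and CD-Screen attains it with a threshold that controls false discoveries in finite samples.

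*Keywords:* Kantorovich potential, normal scores, optimal matching, rank consistency, sure screening

## 1 Introduction

When features far outnumber observations, a common first step is to rank them by a marginal measure of dependence on the response and discard most of them. The value of this step depends on how weak a signal it can retain. If the features have very different marginal distributions, the guarantee should also hold uniformly over those distributions.

Fan and Lv (2008) introduced sure independence screening with the Pearson correlation. Model-free versions use, for example, distance correlation (Li, Zhong and Zhu, 2012) or projection correlation (Liu et al., 2022). Mai, He and Zou (2023) analyzed the removal of marginal effects by normal scores. Cheng, Li and Ke (2026), hereafter CLK, combined normal scores with optimal transport to define Copula Divergence and CD-Screen. Their sure screening and rank consistency theorems need only continuous marginals.

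These guarantees leave a large gap. For a signal of size $n^{-\kappa}$, the exponent in their error probability is at most $n^{1-2r\kappa}/\log^2n$. Thus the quadratic divergence is covered only for $\kappa<1/4$, and no lower bound is given.

General results on empirical transport costs (Chizat et al., 2020; Manole and Niles-Weed, 2024) do not close this gap, because they deteriorate as the population distance tends to zero. Indeed, for compactly supported planar measures at distance at least $\delta$, Kato and Wang (2026) show that the two-sample minimax rate for $\mathcal W_2$ is $n^{-1/4}\wedge(\delta^{-1}n^{-1/2})$, up to logarithms. The finer expansions of Manole et al. (2024) require regularity of the transport map, which a general copula does not provide.

In this paper, we show that the Gaussian reference measure removes the $n^{-1/4}$ barrier for every copula. There are three main results.

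1. We obtain deviation bounds for the estimator of CLK for all $r\ge1$, together with lower bounds. For $1\le r\le2$ they determine its worst-case error quantiles up to constants.
2. We deduce sure screening and rank consistency at signal strengths that are minimax optimal among all screening rules, including rules that use the features jointly.
3. For $r=1,2$, we identify the leading constant of the screening boundary and show that CD-Screen attains it.

Several ingredients come from earlier work. The Gaussian matching rates are due to Bobkov and Ledoux (2019), Ledoux (2017) and Talagrand (2018). Linearization at a population potential appears in del Barrio and Loubes (2019) and Manole et al. (2024), and sampling from an optimal coupling is used by Kato and Wang (2026), among others. Controlling potentials by a Poincaré inequality is familiar from stability theory (Delalande and Mérigot, 2023). Our exact constant for $r=2$ combines the conditioning argument of Marton (1996) with the semigroup argument of Otto and Villani (2000). It uses an improved Gaussian inequality on a restricted class of densities, in the spirit of Fathi, Indrei and Ledoux (2016).

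Section 2 treats the estimation of Copula Divergence, and Section 3 the screening properties. Section 4 gives false discovery control and the exact boundary. Section 5 concludes. Auxiliary lemmas are in Appendix A, and the theorems are proved in Appendix B.

## 2 Copula Divergence

### 2.1 Existing Bounds and Their Limitations

Fix $r\in[1,\infty)$. As in CLK, $\mathcal W_r$ is the $r$-Wasserstein distance for the $\ell_r$ norm $\|\cdot\|$. Let $\gamma_1=N(0,1)$, with distribution function $\Phi$, and let $\gamma=\gamma_1\otimes\gamma_1$. Throughout, $n\ge3$. The positive constants $c,C,n_0$ depend only on $r$ and may change from line to line.

Let $(X,Y)$ have continuous marginals, and let $\mu$ be the law of
$$(S,T)=\big(\Phi^{-1}(F_X(X)),\ \Phi^{-1}(F_Y(Y))\big).$$
Given $n$ i.i.d. copies, let $\mu_n$ be the empirical measure of the unobserved pairs $(S_i,T_i)$, and let $\alpha_n,\beta_n$ be its marginals. Let $\widehat\mu_n$ be the empirical measure of the normal scores
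$$\Big(\Phi^{-1}\big(\tfrac n{n+1}\widehat F_X(X_i)\big),\ \Phi^{-1}\big(\tfrac n{n+1}\widehat F_Y(Y_i)\big)\Big),\qquad i=1,\dots,n,$$
where $\widehat F_X,\widehat F_Y$ are the empirical distribution functions. Both marginals of $\widehat\mu_n$ equal $\lambda_n$, the uniform law on the points $\Phi^{-1}(i/(n+1))$. Copula Divergence and its estimator are
$$CD_r=\mathcal W_r(\mu,\gamma),\qquad \widehat{CD}_r=\mathcal W_r(\widehat\mu_n,\gamma).$$

CLK bound the estimation error by $\mathcal W_r(\widehat\mu_n,\mu_n)+\mathcal W_r(\mu_n,\mu)$ and apply Fournier and Guillin (2015) to the second term. For $r=2$ this route cannot beat $n^{-1/4}$. For example, take $T=S$ when $|S|\le1$ and $T=-S$ otherwise. The central piece of the support is at distance $\sqrt2$ from the rest, and its empirical mass fluctuates by order $n^{-1/2}$. Hence $\mathbb E\mathcal W_2(\mu_n,\mu)\ge cn^{-1/4}$. A better bound must avoid transporting $\mu_n$ to $\mu$.

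### 2.2 Optimal Estimation of Copula Divergence

Put $L(u)=\log(e+1/u)$ for $u>0$, and define
$$\rho_r(u)=\begin{cases}\sqrt u,&r<2,\\ u^{1/r}L(u)^{1/2},&r\ge2,\end{cases}
\qquad
\psi_r(\varepsilon)=\begin{cases}\varepsilon^2,&r<2,\\ \varepsilon^rL(\varepsilon)^{-r/2},&r\ge2.\end{cases}$$

**Theorem 2.1 (Estimation of Copula Divergence).** *For every pair $(X,Y)$ with continuous marginals and every $x\ge1$,*
$$\mathbb P\Big(\widehat{CD}_r<CD_r-C\rho_r\big(\tfrac xn\big)\Big)\le e^{-x},\qquad
\mathbb P\Big(\widehat{CD}_r>CD_r+C\rho_r\big(\tfrac{x+\log n}n\big)\Big)\le e^{-x}.\tag{1}$$
*Consequently, for every $\varepsilon>0$,*
$$\mathbb P\big(\widehat{CD}_r\le CD_r-\varepsilon\big)\le3e^{-cn\psi_r(\varepsilon)},\qquad
\mathbb P\big(\widehat{CD}_r\ge CD_r+\varepsilon\big)\le3ne^{-cn\psi_r(\varepsilon)}.\tag{2}$$

**Theorem 2.2 (Optimality of the deviation bounds).**

*(a) Let $2\le x\le n$. For every estimator $\widetilde D$ there is a law with standard Gaussian marginals under which*
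$$\mathbb P\big(|\widetilde D-CD_r|\ge c\rho_r(x/n)\big)\ge e^{-x}.$$

*(b) If $1\le r\le2$ and $X,Y$ are independent, then $\mathbb P\big(\widehat{CD}_r\ge c\rho_r(\log n/n)\big)\to1$.*

Theorem 2.1 improves Theorems 2.2 and 2.3 of CLK. The smallest error covered falls from $n^{-1/2}\log n$ to $\sqrt{\log n/n}$ for $r=1$, and from $n^{-1/4}(\log n)^{3/4}$ to $n^{-1/2}\log n$ for $r=2$.

By Theorem 2.2(a), the estimator is minimax optimal for every $r$ at all error probabilities between $e^{-n}$ and $1/n$. In particular, the logarithm in $\rho_r$ for $r\ge2$ cannot be removed. It is caused by dependence concentrated in the joint tail. Part (b) shows that, for $r\le2$, this estimator also needs the term $\log n$ in (1).

## 3 Feature Screening with Copula Divergence

### 3.1 The Screening Problem

We observe $n$ i.i.d. copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_p)$ and all marginals are continuous. The active set $\mathcal A$ consists of the indices $j$ such that the conditional law of $Y$ given $\mathbf X$ depends on $X_j$. Write $CD_{r,j}$ and $\widehat{CD}_{r,j}$ for the divergence of $(X_j,Y)$ and its estimator. CD-Screen returns
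$$\widehat{\mathcal A}(t)=\{j:\widehat{CD}_{r,j}\ge t\}.$$
Its fixed-size version $\widehat{\mathcal A}_d$ keeps the $d$ features with the largest statistics. A *rule of size $d$* is any function of the whole sample, possibly randomized, that returns at most $d$ indices.

### 3.2 Theoretical Properties for CD-Screen

**Condition 1.** *Let $\delta>0$ and $1\le|\mathcal A|\le s$.*

*(a) $\min_{j\in\mathcal A}CD_{r,j}\ge\delta$.*

*(b) $\min_{j\in\mathcal A}CD_{r,j}-\max_{j\notin\mathcal A}CD_{r,j}\ge\delta$.*

*(c) Part (a) holds, and each inactive feature is independent of $Y$.*

Parts (a) and (b) are the conditions of CLK, with no prescribed rate for $\delta$. Part (c) is a special case of (b). No independence among the features is assumed.

**Theorem 3.1 (Sure screening property).** *Under Condition 1(a), for $0<t<\delta$,*
$$\mathbb P\big(\mathcal A\subseteq\widehat{\mathcal A}(t)\big)\ge1-3s\exp\{-cn\psi_r(\delta-t)\}.$$

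**Theorem 3.2 (Rank consistency property).** *Under Condition 1(b),*
$$\mathbb P\Big(\min_{j\in\mathcal A}\widehat{CD}_{r,j}>\max_{j\notin\mathcal A}\widehat{CD}_{r,j}\Big)\ge1-3np\exp\{-cn\psi_r(\delta)\}.$$

The table compares the exponents in these bounds with those in Theorems 3.1 and 3.2 of CLK, for $\delta\asymp n^{-\kappa}$ with $\kappa>0$ and $t=\delta/2$.

| Order | CLK | This paper |
|---|---|---|
| $r=1$ | $n^{1-2\kappa}/\log^2n$, for $\kappa<1/2$ | $n^{1-2\kappa}$, for $\kappa<1/2$ |
| $1<r<2$ | not covered | $n^{1-2\kappa}$, for $\kappa<1/2$ |
| $r=2$ | at most $n^{1-4\kappa}/\log^2n$, for $\kappa<1/4$ | $n^{1-2\kappa}/\log n$, for $\kappa<1/2$ |
| $r>2$ | not covered | $n^{1-r\kappa}/\log^{r/2}n$, for $\kappa<1/r$ |

### 3.3 Minimax Optimality

Let $\sigma_r(u)=\sqrt u$ for $r\le2$, and $\sigma_r(u)=u^{1/r}L(u)^{1/2-1/r}$ for $r>2$. Define
$$\Delta_b=\rho_r\Big(\frac{\log p}n\Big),\qquad
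\Delta_c=\sigma_r\Big(\frac{\log p}n\Big)+\rho_r\Big(\frac{\log(2s)}n\Big).$$

**Theorem 3.3 (Minimax signal strength).** *Let $n\ge n_0$, $n\le p\le e^n$ and $1\le s\le d\le\sqrt p$.*

*(a) Under Condition 1(b) with $\delta\ge C\Delta_b$, we have $\mathbb P(\mathcal A\subseteq\widehat{\mathcal A}_d)\ge1-1/p$.*

*(b) If $r\ge2$, assume also that $\log p\ge\log^2n$. Under Condition 1(c) with $\delta\ge C\Delta_c$, we have $\mathbb P(\mathcal A\subseteq\widehat{\mathcal A}_d)\ge0.9$.*

*(c) If $\delta\le c\Delta_b$, every rule $\widetilde{\mathcal A}$ of size $d$ has $\mathbb P(\mathcal A\subseteq\widetilde{\mathcal A})\le1/2$ under some law satisfying Condition 1(b). The same holds with Condition 1(c) if $\delta\le c\Delta_c$.*

Thus, under the gap condition of CLK, CD-Screen is optimal up to a constant factor for every $r$ and all $n\le p\le e^n$. The lower bounds hold even if the marginals are known to be Gaussian.

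## 4 False Discovery Control and the Exact Screening Boundary

Under independence, the law of $\widehat{CD}_r$ depends only on $n$ and $r$. To find the exact boundary we need the leading constant in its upper tail.

For $f\in L^2(\gamma)$ and $(S,T)\sim\gamma$, let
$$\Pi f=f-\mathbb E(f\mid S)-\mathbb E(f\mid T)+\mathbb Ef$$
be the interaction part of $f$. Let $\mathcal F$ be the class of functions that vanish at the origin and are 1-Lipschitz for the $\ell_1$ norm. Set
$$K_1=\sqrt2\,\sup_{f\in\mathcal F}\|\Pi f\|_{L^2(\gamma)},\qquad K_2=1.$$
Since $\Pi f$ contains only Hermite terms of degree at least two, $\|\Pi f\|_{L^2(\gamma)}^2\le\frac12\mathbb E|\nabla f|^2\le1$. Hence $0<K_1\le\sqrt2$.

Let $\zeta_n$ be the empirical measure of $n$ independent draws from $\gamma$, and put
$$b_n=\mathbb E\mathcal W_2(\zeta_n,\gamma)+\big\{2\,\mathbb E\mathcal W_2^2(\alpha_n,\lambda_n)\big\}^{1/2}.$$
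This number depends only on $n$. By Lemmas A.1 and A.2, $b_n\le Cn^{-1/2}\log n$.

**Theorem 4.1 (Upper tail under independence).** *Let $X$ and $Y$ be independent, and let $x>0$.*

*(a) $\mathbb P\big(\widehat{CD}_2\ge b_n+\sqrt{x/n}\big)\le e^{-x}$.*

*(b) For $r\ge2$, $\mathbb P\big(\widehat{CD}_r>C\sigma_r((x+\log^2n)/n)\big)\le e^{-x}$.*

*(c) If $x/\log n\to\infty$ and $x/n\to0$, then $\mathbb P\big(\widehat{CD}_1>(K_1+o(1))\sqrt{x/n}\big)\le2e^{-x}$.*

For $r=2$ and $\alpha\in(0,1)$, part (a) gives the threshold
$$t_\alpha=b_n+\sqrt{\log(p/\alpha)/n}.$$
The expected number of features in $\widehat{\mathcal A}(t_\alpha)$ that are independent of $Y$ is at most $\alpha$. Under Condition 1(c), the familywise error rate and the false discovery rate are therefore at most $\alpha$, whatever the dependence among the features. The next theorem shows that this threshold is optimal to first order.

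**Theorem 4.2 (Exact screening boundary).** *Let $r\in\{1,2\}$. Suppose that $\log^rn=o(\log p)$, $\log p=o(n)$ and $1\le s\le d\le n^k$ for a fixed $k$. Fix $\varepsilon\in(0,1)$ and put*
$$\delta_*=K_r\sqrt{\log p/n}.$$

*(a) If $\delta\ge(1+\varepsilon)\delta_*$, then $\mathbb P\big(\widehat{\mathcal A}((1+\varepsilon/2)\delta_*)=\mathcal A\big)\to1$, uniformly over the laws satisfying Condition 1(c).*

*(b) If $\delta\le(1-\varepsilon)\delta_*$, then for every sequence of rules $\widetilde{\mathcal A}$ of size $d$, the infimum of $\mathbb P(\mathcal A\subseteq\widetilde{\mathcal A})$ over those laws tends to zero.*

For $r=2$, the laws used in part (b) are Gaussian linear models with independent features and one active feature. In these models and this regime, even Pearson correlation screening has no first-order advantage over CD-Screen. It also follows that the coefficient one of $\sqrt{x/n}$ in Theorem 4.1(a) cannot be lowered, since the proof of Theorem 4.2(a) would then contradict part (b).

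## 5 Conclusion and Discussion

CD-Screen, without modification, attains the minimax signal gap for every Wasserstein order. For the two orders proposed by CLK, it also attains the exact screening boundary in the regime of Theorem 4.2. The rates come from the functional inequalities of the Gaussian reference measure, which hold however irregular the copula is. The exact constants come from the independence, under the null hypothesis, between the rank permutation and each marginal sample.

Two limitations remain. Under Condition 1(c) with $r\ge2$ and $\log p<\log^2n$, we prove that a signal of order $\Delta_b$ is sufficient and that one of order $\Delta_c$ is necessary. These can differ by a factor of order $(\log n)^{1/r}$. Also, the results concern the exact statistic. Replacing $\gamma$ by a discretization $\gamma'$ changes it by at most $\mathcal W_r(\gamma,\gamma')$, but sliced approximations are not covered.

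## Appendix A: Auxiliary Lemmas

We use without comment that $\rho_r(u)\le CK\rho_r(v)$ whenever $K\ge1$ and $u\le Kv$, and likewise for $\sigma_r$. The Euclidean norm is $|\cdot|$. The first lemma collects published results.

**Lemma A.1.**

*(a) (Bobkov and Ledoux, 2019; Ledoux, 2017; Talagrand, 2018; see (1.4) and (1.5) in Ledoux and Zhu, 2021.) For $1\le r<2$,*
$$\mathbb E\mathcal W_r^r(\alpha_n,\gamma_1)\asymp n^{-r/2},\qquad \mathbb E\mathcal W_r^r(\zeta_n,\gamma)\asymp(\log n/n)^{r/2}.$$
*For $r=2$, the two expectations have orders $\log\log n/n$ and $\log^2n/n$.*

*(b) (Pisier, 1986; Bakry, Gentil and Ledoux, 2014.) Let $Z$ be a standard Gaussian vector in any dimension, and let $F$ be $\ell$-Lipschitz. Then $\mathbb P(F(Z)>\mathbb EF(Z)+\ell\sqrt{2x})\le e^{-x}$ and $\operatorname{Var}F(Z)\le\mathbb E|\nabla F(Z)|^2$. For $q\ge2$,*
$$\mathbb E|F(Z)-\mathbb EF(Z)|^q\le(Cq)^{q/2}\,\mathbb E|\nabla F(Z)|^q.$$
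*Every smooth $h>0$ with $\mathbb Eh(Z)=1$ satisfies $2\,\mathbb E(h\log h)\le\mathbb E(|\nabla h|^2/h)$.*

*(c) (Bernstein's inequality; Boucheron, Lugosi and Massart, 2013, Theorem 2.10.) Suppose $\mathbb E|\xi|^q\le q!\,vb^{q-2}/2$ for all integers $q\ge2$. With probability at least $1-2e^{-x}$, the average of $n$ independent copies of $\xi$ is within $\sqrt{2vx/n}+bx/n$ of $\mathbb E\xi$.*

*(d) (Bousquet, 2002.) Let $U$ be the supremum of the averages, over an i.i.d. sample of size $n$, of a countable class of centered functions bounded by $b$ and with variances at most $v$. With probability at least $1-e^{-x}$,*
$$U\le\mathbb EU+\sqrt{2(v+2b\,\mathbb EU)x/n}+bx/(3n).$$

Given $u\in(0,1]$, put $R=\sqrt{2rL(u)}$. Let $\tau$ clip each coordinate to $[-R,R]$, and write $\tau\nu$ for the image of a measure $\nu$.

**Lemma A.2 (Normal scores and clipping).**

*(a) $\mathcal W_2^2(\lambda_n,\gamma_1)\le C/n$.*

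*(b) If each marginal of $\nu$ is $\gamma_1$ or $\lambda_n$, then $\mathcal W_r(\nu,\gamma)\le C$ and $\mathcal W_r(\nu,\tau\nu)\le Cu$.*

*(c) For $r\ge2$ and any laws $\nu,\nu'$ on $\mathbb R$ or $\mathbb R^2$, $\mathcal W_r^r(\tau\nu,\tau\nu')\le(2R)^{r-2}\mathcal W_2^2(\nu,\nu')$.*

*(d) $\mathcal W_r^r(\tau\widehat\mu_n,\tau\mu_n)\le\mathcal W_r^r(\tau\alpha_n,\tau\lambda_n)+\mathcal W_r^r(\tau\beta_n,\tau\lambda_n)$. The same holds without $\tau$.*

*Proof.* (a) With $Q=\Phi^{-1}$,
$$\mathcal W_2^2(\lambda_n,\gamma_1)=\sum_{i=1}^n\int_{(i-1)/n}^{i/n}\big\{Q(v)-Q\big(\tfrac i{n+1}\big)\big\}^2dv.$$
The point $i/(n+1)$ lies in the $i$th interval, and $Q'(v)\le C/\min(v,1-v)$. For $1<i<n$, the $i$th term is therefore at most $Cn^{-1}\min(i-1,n-i)^{-2}$. Each end term is at most $C\int_0^{1/n}\log^2((n+1)v)\,dv\le C/n$. Summing proves (a).

(b) Counting the scores gives $\lambda_n(|z|>t)\le2\gamma_1(|z|>t)$ for $t\ge0$. So the $r$th moments of $\nu$ are bounded, and
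$$\mathcal W_r^r(\nu,\tau\nu)\le4\int(|z|-R)_+^r\,d\gamma_1(z)\le Ce^{-R^2/2}\le Cu^r.$$

(c) In each coordinate, $|\tau y-\tau z|^r\le(2R)^{r-2}|y-z|^2$.

(d) Match each $(S_i,T_i)$ to its own pair of scores. In each coordinate this matching is monotone, before and after clipping, and hence optimal. ∎

**Lemma A.3 (Matching after clipping).** *Let $1\le x\le n$ and $u=x/n$. With probability at least $1-e^{-x}$, $\mathcal W_r(\tau\alpha_n,\tau\lambda_n)\le C\rho_r(u)$. If $x\ge\log n$, the same statement holds for $\mathcal W_r(\tau\zeta_n,\tau\gamma)$.*

*Proof.* For $r\le2$, the $\mathcal W_r$ distance from an empirical measure to a fixed law is a $\sqrt{2/n}$-Lipschitz function of the sample. For $r=2$ the constant is $n^{-1/2}$. Since $\tau$ is a contraction, the case $r<2$ follows from Lemmas A.1(a), A.1(b) and A.2(a).

Now let $r\ge2$. The same lemmas show that each of
$$\mathcal W_2^2(\alpha_n,\lambda_n)\le C\frac{x+\log n}n,\qquad \mathcal W_2^2(\zeta_n,\gamma)\le C\frac{x+\log^2n}n$$
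holds with probability at least $1-e^{-x}$. The function $x\mapsto xL(x/n)$ is increasing. It is at least $\max(x,\log n)$ for $x\ge1$, and at least $\frac12\log^2n$ for $x\ge\log n$. In the stated ranges, both bounds are thus at most $CuL(u)$. Lemma A.2(c) completes the proof, because $R^{r-2}uL(u)\le C\rho_r(u)^r$. ∎

The next lemma is the main step. Put $w=\mathcal W_r(\tau\mu,\tau\gamma)$. Choose $V\sim\tau\mu$ and $Z\sim\gamma$ so that $(V,\tau Z)$ is an optimal coupling, and let $D=\|V-\tau Z\|$. Then $\mathbb ED^r=w^r$. Kantorovich duality on the square $[-R,R]^2$ (Santambrogio, 2015, Chapter 1) gives continuous functions $f,g$ with
$$g(z)=\min_v\{\|v-z\|^r-f(v)\},\qquad f(V)+g(\tau Z)=D^r\quad\text{a.s.}\tag{3}$$

**Lemma A.4 (Fluctuations of the cost and the potential).** *Let $1\le x\le n$, $u=x/n$ and $\rho=\rho_r(u)$. Take $n$ independent copies of $(V,Z)$. With probability at least $1-4e^{-x}$, the averages of $D^r$ and of $f(V)$ are both within $C\rho\max(w,\rho)^{r-1}$ of their expectations.*

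*Proof.* The function $G=g\circ\tau$ is Lipschitz, so it is almost surely differentiable at $Z$. By (3), $G(z)\le\|V-\tau z\|^r-f(V)$ for all $z$, with equality at $z=Z$. Therefore
$$G(Z+h)-G(Z)\le(D+\|h\|)^r-D^r\quad\text{for all }h\in\mathbb R^2.$$
With the convention $0^0=1$, this gives
$$|\nabla G(Z)|\le CD^{r-1}\quad\text{a.s.}\tag{4}$$
Since $f(V)=D^r-G(Z)$, it suffices to treat $\xi=D^r$ and $\xi=G(Z)-\mathbb EG(Z)$.

*Case $r<2$.* All coordinates of $V$ and $\tau Z$ are clipped standard Gaussians, so $(\mathbb ED^q)^{1/q}\le C\sqrt q$ for $q\ge1$. For $q\ge2$ and $0\le k\le2q$, Hölder's inequality yields
$$\mathbb ED^{2r-2+k}\le w^{2r-2}\big(\mathbb ED^{kr/(2-r)}\big)^{(2-r)/r}\le w^{2r-2}(Cq)^{k/2}.$$
For $\xi=D^r$, take $k=r(q-2)+2$. For the other choice of $\xi$, use the moment inequality in Lemma A.1(b) with (4), and take $k=(r-1)(q-2)\le q$. In both cases,
$$\mathbb E|\xi|^q\le w^{2r-2}(Cq)^q\le w^{2r-2}(Ce)^qq!.$$
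Lemma A.1(c) bounds the deviation by $C(w^{r-1}\sqrt u+u)$. This suffices, since $\sqrt u=\rho$ and $u\le\rho^r$.

*Case $r\ge2$.* We have $D\le4R$, and by (3) the oscillation of $G$ is at most $(4R)^r$. Also $\mathbb ED^{2r}\le CR^rw^r$. The Poincaré inequality and (4) give $\operatorname{Var}G(Z)\le CR^{r-2}w^r$. Hence both choices of $\xi$ satisfy $|\xi|\le CR^r$ and $\mathbb E\xi^2\le CR^rw^r$. As $R^ru\le C\rho^r$, Lemma A.1(c) bounds the deviation by
$$C\{(w\rho)^{r/2}+\rho^r\}\le C\rho\max(w,\rho)^{r-1}.\qquad∎$$

**Lemma A.5 (Densities with Gaussian block marginals).** *Let $\Gamma$ be the standard Gaussian law on $\mathbb R^n\times\mathbb R^n$. Let $h$ be a bounded probability density with respect to $\Gamma$ such that both $\mathbb R^n$-marginals of $h\Gamma$ are standard Gaussian. For every 1-Lipschitz $F$,*
$$\int Fh\,d\Gamma-\int F\,d\Gamma\le\Big(\int h\log h\,d\Gamma\Big)^{1/2}.$$

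Without the condition on the marginals, the right side would need an extra factor $\sqrt2$.

*Proof.* Replacing $h$ by $(1-\eta)h+\eta$ and letting $\eta\downarrow0$, we may assume that $h$ is bounded away from zero. Let $h_t$ be the image of $h$ under the Ornstein–Uhlenbeck semigroup. For $t>0$ it is smooth, with bounded derivatives. The semigroup acts on the two blocks separately, so $h_t\Gamma$ also has Gaussian marginals. Put
$$H(t)=\int h_t\log h_t\,d\Gamma,\qquad I(t)=\int\frac{|\nabla h_t|^2}{h_t}\,d\Gamma=-H'(t).$$

For fixed $z$, the function $y\mapsto h_t(y,z)$ is a probability density with respect to the Gaussian law on $\mathbb R^n$. Apply the last inequality of Lemma A.1(b) to it and integrate over $z$. This gives $2H(t)\le\int|\nabla_yh_t|^2/h_t\,d\Gamma$. The same holds for $\nabla_z$, and adding gives $4H\le I$. Hence, while $H(t)>0$,
$$-\frac d{dt}\int Fh_t\,d\Gamma=\int\nabla F\cdot\nabla h_t\,d\Gamma\le\sqrt I\le\frac I{2\sqrt H}=-\frac d{dt}\sqrt H.$$
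If $H$ reaches zero, then $h_t=1$ from that time on. Since $h_t\to h$ as $t\to0$ and $h_t\to1$ as $t\to\infty$ in $L^2(\Gamma)$, integrating in $t$ proves the lemma. ∎

The lower bounds use the following laws, all with standard Gaussian marginals. Let $N_\theta$ be the bivariate Gaussian law with correlation $\theta\in(0,1/2]$. For $m\in(0,1/2)$, put $z_m=\Phi^{-1}(1-m)$, and define
$$\frac{d\pi_m}{d\gamma}=\frac1m\mathbf 1_{(z_m,\infty)^2}+\frac1{1-m}\mathbf 1_{(-\infty,z_m]^2},\qquad \bar\pi_m=\frac{\pi_m+\gamma}2.$$

**Lemma A.6 (Gaussian and tail alternatives).**

*(a) $\mathcal W_r(N_\theta,\gamma)\ge c\theta$ and $\mathcal W_2(N_\theta,\gamma)\ge\theta/\sqrt2$. Under $N_\theta$, the variable $\log(dN_\theta/d\gamma)$ has mean $-\frac12\log(1-\theta^2)\le\theta^2$ and variance $\theta^2$.*

*(b) There is an absolute constant $m_0\in(0,1/2)$ such that, for $m\le m_0$,*
$$cm^{1/r}L(m)^{1/2}\le\mathcal W_r(\bar\pi_m,\gamma)\le2^{-1/r}\mathcal W_r(\pi_m,\gamma).$$

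*Proof.* (a) The expectations of the Lipschitz function $|S+T|$ under $N_\theta$ and $\gamma$ differ by at least $c\theta$. This gives the first bound. The formula for $\mathcal W_2$ between Gaussian laws gives
$$\mathcal W_2^2(N_\theta,\gamma)=4-2\sqrt{1+\theta}-2\sqrt{1-\theta}\ge\theta^2/2.$$
In the eigenbasis of the covariance matrix, the log-likelihood ratio is $-\frac12\log(1-\theta^2)+\frac\theta2(Z_1^2-Z_2^2)$, where $Z_1,Z_2$ are independent standard Gaussians.

(b) The upper bound is the convexity of $\mathcal W_r^r$. For the lower bound, note that $\bar\pi_m(S+T\ge2z_m)\ge m/2$. For small $m$,
$$\gamma(S+T\ge1.8z_m)=1-\Phi(1.8z_m/\sqrt2)\le m/4,$$
because $1.8>\sqrt2$. Every coupling therefore changes $S+T$ by at least $0.2z_m$ on a set of mass at least $m/4$. Finally, $z_m\ge cL(m)^{1/2}$. ∎

**Lemma A.7 (One hidden feature).** *Let $\nu_1\ll\nu_0$ be laws on $\mathbb R^2$ with standard Gaussian marginals. Under $\mathbb P_j$, let the features be conditionally independent given $Y$, with $(X_j,Y)\sim\nu_1$ and $(X_l,Y)\sim\nu_0$ for $l\ne j$. Put $\Lambda_j=\prod_{i=1}^n\frac{d\nu_1}{d\nu_0}(X_{ij},Y_i)$. For every rule $\widetilde{\mathcal A}$ of size $d$ and every $M>0$,*
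$$\min_{1\le j\le p}\mathbb P_j(j\in\widetilde{\mathcal A})\le\mathbb P_1(\Lambda_1>M)+Md/p.$$

*Proof.* Define $\mathbb P_0$ in the same way, with all pairs distributed as $\nu_0$. Then $d\mathbb P_j/d\mathbb P_0=\Lambda_j$, so
$$\mathbb P_j(j\in\widetilde{\mathcal A})\le\mathbb P_1(\Lambda_1>M)+M\,\mathbb P_0(j\in\widetilde{\mathcal A}).$$
Average over $j$. ∎

## Appendix B: Proofs of Theoretical Results

### B.1 Proof of Theorem 2.1

By Lemma A.2(b), $CD_r$ and $\widehat{CD}_r$ are at most $C$. So there is nothing to prove when the argument of $\rho_r$ exceeds one. Let $1\le x\le n$, $u=x/n$ and $\rho=\rho_r(u)$, and note that $u\le\rho$.

Put $\widehat w=\mathcal W_r(\tau\mu_n,\tau\gamma)$. By Lemmas A.2(b), A.2(d) and A.3, with probability at least $1-2e^{-x}$,
$$|CD_r-w|+|\widehat{CD}_r-\widehat w|\le C\rho.\tag{5}$$
Set $V_i=\tau(S_i,T_i)$. Enlarge the probability space so that the pairs $(V_i,Z_i)$ are independent copies of $(V,Z)$, and work on the event of Lemma A.4.

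*Lower deviation.* The pair $(f,g)$ is feasible for the dual problem between $\tau\mu_n$ and $\tau\gamma$. Hence
$$\widehat w^{\,r}\ge\frac1n\sum_{i=1}^nf(V_i)+\mathbb Eg(\tau Z)\ge w^r-C\rho\max(w,\rho)^{r-1}.$$
If $w>\max(\rho,\widehat w)$, then
$$w^{r-1}(w-\widehat w)\le w^r-\widehat w^{\,r}\le C\rho w^{r-1}.$$
Otherwise $w-\widehat w\le\rho$. In both cases $\widehat w\ge w-C\rho$.

*Upper deviation.* Let $\zeta_n$ be the empirical measure of the $Z_i$. Then
$$\widehat w\le\Big(\frac1n\sum_{i=1}^nD_i^r\Big)^{1/r}+\mathcal W_r(\tau\zeta_n,\tau\gamma).$$
The first term is at most $w+C\rho$, because $w^r+C\rho\max(w,\rho)^{r-1}\le(w+C\rho)^r$ for $C\ge1$. If $x\ge\log n$, Lemma A.3 bounds the second term by $C\rho$ outside an event of probability $e^{-x}$.

Combine these bounds with (5). The total failure probability is at most $7e^{-x}$. Replacing $x$ by $x+2$ for the lower deviation, and by $x+2+\log n$ for the upper deviation, proves (1).

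For (2), take $u=a\psi_r(\varepsilon)$ with $a\in(0,1)$. Then $L(u)\le L(a)+CL(\varepsilon)$. So for $a$ small enough, depending only on $r$, the constant in (1) satisfies $C\rho_r(u)<\varepsilon$. Apply the two bounds in (1) with $x=nu$ and $x=nu-\log n$, respectively. If the chosen $x$ is less than one, the corresponding bound in (2) exceeds one. ∎

### B.2 Proof of Theorem 2.2

(a) Let $\nu$ have standard Gaussian marginals, and put $\Delta=\mathcal W_r(\nu,\gamma)$. For every estimator,
$$\mathbb P_\gamma(|\widetilde D|\ge\Delta/2)+\mathbb P_\nu(|\widetilde D-\Delta|\ge\Delta/2)\ge\int\min(d\gamma^{\otimes n},d\nu^{\otimes n}).\tag{6}$$
Let $a=\min(m_0,1/8)$.

For $r<2$, take $\nu=N_\theta$ with $\theta^2=ax/n$. The overlap of two laws is at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is their Kullback–Leibler divergence (Tsybakov, 2009, Lemma 2.6). So the right side of (6) is at least $\frac12e^{-ax}\ge2e^{-x}$.

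For $r\ge2$, take $\nu=\pi_m$ with $m=ax/n$. Since $\pi_m\ge\gamma$ on $(-\infty,z_m]^2$, the right side of (6) is at least $(1-m)^{2n}\ge e^{-4ax}\ge2e^{-x}$.

In both cases, Lemma A.6 gives $\Delta\ge c\rho_r(x/n)$.

(b) Here $\mu_n$ has the law of $\zeta_n$. The Poincaré inequality gives $\operatorname{Var}\mathcal W_r(\mu_n,\gamma)\le2/n$. By Lemma A.1(a), the second moment of this variable is at least $c\rho_r(\log n/n)^2$, which is of larger order than $1/n$. Chebyshev's inequality then gives $\mathcal W_r(\mu_n,\gamma)\ge c\rho_r(\log n/n)$ with probability tending to one. By Lemmas A.1(a), A.2(a) and A.2(d),
$$\mathcal W_r(\widehat\mu_n,\mu_n)=O_{\mathbb P}\big(\sqrt{\log\log n/n}\big),$$
which is negligible in comparison. ∎

### B.3 Proof of Theorems 3.1 and 3.2

For Theorem 3.1, apply the first bound in (2) to each active feature with $\varepsilon=\delta-t$, and take a union bound.

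For Theorem 3.2, take $\varepsilon=\delta/2$. Apply the first bound in (2) to the active features and the second to the inactive ones. A union bound and $\psi_r(\delta/2)\ge c\psi_r(\delta)$ finish the proof. ∎

### B.4 Proof of Theorem 3.3

Put $u=\log p/n\le1$. If every active statistic exceeds every inactive one, then $\mathcal A\subseteq\widehat{\mathcal A}_d$.

(a) Apply (1) with $x=2\log p$, using the first bound for active features and the second for inactive ones. Since $\log n\le\log p$, all these one-sided errors are at most $C\rho_r(u)$ with probability at least $1-1/p$.

(b) With probability at least $1-1/p$, all inactive statistics are at most $C\sigma_r(u)$. This follows by taking $x=2\log p$ in (1) when $r<2$, and in Theorem 4.1(b), proved independently in B.5, when $r\ge2$. By (1) with $x=\log(20s)$, all active statistics are at least $\delta-C\rho_r(\log(2s)/n)$ with probability at least $0.95$. The claim follows for $p\ge20$.

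(c) Let $a>0$ be a sufficiently small constant. In Cases 1–3 we use Lemma A.7 with $M=p^{1/4}$. For large $n$ we have $Md/p\le1/4$, so it suffices to check the signal strength and the bound
$$\mathbb P_1\big(\log\Lambda_1>\tfrac14\log p\big)\le\tfrac14.\tag{7}$$
When $\nu_0=\gamma$ and $\nu_1\ne\gamma$, the law $\mathbb P_j$ has $\mathcal A=\{j\}$. It satisfies Conditions 1(b) and 1(c) for every $\delta\le\mathcal W_r(\nu_1,\gamma)$.

*Case 1: $r<2$.* Here $\Delta_b\asymp\Delta_c\asymp\sqrt u$. Take $\nu_0=\gamma$ and $\nu_1=N_\theta$ with $\theta^2=au$. By Lemma A.6(a), the signal is at least $c\sqrt u$, and the mean and variance of $\log\Lambda_1$ are at most $a\log p$. Chebyshev's inequality gives (7).

*Case 2: $r\ge2$, Condition 1(b).* Take $\nu_0=\bar\pi_m$ and $\nu_1=\pi_m$ with $m=au$. Under $\mathbb P_j$, the conditional law of $\mathbf X$ given $Y$ depends only on $\mathbf 1\{Y>z_m\}$, and this indicator equals $\mathbf 1\{X_j>z_m\}$. So the conditional law of $Y$ given $\mathbf X$ depends only on $X_j$. As $\mathbf X$ has a positive density, $\mathcal A=\{j\}$ without ambiguity. By Lemma A.6(b), the gap is at least
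$$(1-2^{-1/r})\mathcal W_r(\pi_m,\gamma)\ge c\rho_r(u).$$
Under $\nu_1$, the ratio $d\nu_1/d\nu_0$ equals $2/(1+m)$ with probability $m$, and $2/(2-m)$ otherwise. Thus $\log\Lambda_1$ is nonnegative, with mean at most $2nm=2a\log p$. Markov's inequality gives (7).

*Case 3: $r\ge2$, the first term of $\Delta_c$.* Take $\nu_0=\gamma$ and $\nu_1=\pi_m$ with $m=au/L(u)$. Then $L(u)\le L(m)\le3L(a)L(u)$, so the signal is at least $c\sigma_r(u)$. Again $\log\Lambda_1\ge0$ under $\mathbb P_1$, and its mean is
$$n\Big\{m\log\frac1m+(1-m)\log\frac1{1-m}\Big\}\le2nmL(m)\le6aL(a)\log p.$$
Markov's inequality gives (7).

*Case 4: $r\ge2$, the second term of $\Delta_c$.* Put $\ell=\log(2s)$ and $m=a\ell/n$, with $a\le\min(m_0,1/16)$. Draw $\mathcal A$ uniformly among the subsets of size $s$. Let the features be conditionally independent given $Y$, with $(X_j,Y)\sim\bar\pi_m$ for $j\in\mathcal A$ and $(X_j,Y)\sim\gamma$ otherwise.

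The conditional odds of $\{Y>z_m\}$ given $\mathbf X$ contain one positive, nonconstant factor for each $j\in\mathcal A$. So $\mathcal A$ is the active set. By Lemma A.6(b), Condition 1(c) holds with signal at least $c\rho_r(\ell/n)$.

Let $\mathcal M=\{j:\max_iX_{ij}\le z_m\}$ and $N=\#\{i:Y_i>z_m\}$. The likelihood of $\mathcal A$ is proportional to $\prod_{j\in\mathcal A}\prod_i\frac{d\bar\pi_m}{d\gamma}(X_{ij},Y_i)$. The inner product takes the same value for all $j\in\mathcal M$, and this value is at least $2^{-N}$. Consequently, given the data and $|\mathcal A\cap\mathcal M|$, the set $\mathcal A\cap\mathcal M$ is a uniform subset of $\mathcal M$ of that size. If it is nonempty, it lies in $\widetilde{\mathcal A}$ with conditional probability at most $d/|\mathcal M|$. Hence
$$\mathbb P(\mathcal A\subseteq\widetilde{\mathcal A})\le\mathbb P(\mathcal A\cap\mathcal M=\emptyset)+\mathbb P(|\mathcal M|<8d)+\tfrac18.\tag{8}$$

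A given active feature is outside $\mathcal M$ with probability at most $nm=a\ell$. Also $\mathbb P(N>\ell/2)\le2a$. Given responses with $N\le\ell/2$, the active features fall in $\mathcal M$ independently, each with probability at least
$$2^{-N}(1-m)^n\ge2^{-\ell/2}e^{-2a\ell}\ge(2s)^{-1/2}.$$
Therefore
$$\mathbb P(\mathcal A\cap\mathcal M=\emptyset)\le\min\big\{a\log(2s),\ 2a+e^{-\sqrt{s/2}}\big\}\le\tfrac14,$$
where the first bound is used for $s\le8$ and the second for $s\ge9$.

The number of inactive features in $\mathcal M$ is binomial with mean $(p-s)(1-m)^n\ge p^{7/8}/2$. Since $d\le\sqrt p$, Chebyshev's inequality gives $\mathbb P(|\mathcal M|<8d)\le1/8$ for large $n$. So (8) is at most $1/2$, and the same bound holds for some fixed $\mathcal A$.

Since $\Delta_c$ is at most twice its larger term, the four cases prove (c). ∎

### B.5 Proof of Theorem 4.1

The vectors $\mathbf S=(S_i)$ and $\mathbf T=(T_i)$ are independent standard Gaussians. The measure $\widehat\mu_n$ is determined by the permutation that sends the rank of $S_i$ to the rank of $T_i$. This permutation is uniform given $\mathbf S$, and also uniform given $\mathbf T$. Hence *every event determined by $\widehat\mu_n$ is independent of $\mathbf S$, and is independent of $\mathbf T$.*

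(a) Let $\mathcal E=\{\widehat{CD}_2\ge t\}$, and assume $\mathbb P(\mathcal E)>0$. By the observation above, $h=\mathbf 1_{\mathcal E}/\mathbb P(\mathcal E)$ satisfies the hypothesis of Lemma A.5. Its entropy is $\log(1/\mathbb P(\mathcal E))$. The function $F(\mathbf S,\mathbf T)=\mathcal W_2(\mu_n,\gamma)$ is $n^{-1/2}$-Lipschitz, so
$$\mathbb E(F\mid\mathcal E)\le\mathbb EF+\sqrt{\log(1/\mathbb P(\mathcal E))/n}.$$
By Lemma A.2(d),
$$\widehat{CD}_2\le F+\big\{\mathcal W_2^2(\alpha_n,\lambda_n)+\mathcal W_2^2(\beta_n,\lambda_n)\big\}^{1/2}.$$
Conditioning on $\mathcal E$ changes neither the law of $\alpha_n$ nor that of $\beta_n$. Jensen's inequality now gives
$$t\le\mathbb E(\widehat{CD}_2\mid\mathcal E)\le b_n+\sqrt{\log(1/\mathbb P(\mathcal E))/n}.$$
Taking $t=b_n+\sqrt{x/n}$ proves (a).

(b) Put $u=(x+\log^2n)/n$. By Lemma A.2(b) we may assume $u\le1$. By (a), $\widehat{CD}_2^{\,2}\le Cu$ with probability at least $1-e^{-x}$. On this event, Lemmas A.2(b) and A.2(c) give
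$$\widehat{CD}_r\le Cu+CR^{1-2/r}u^{1/r}\le C\sigma_r(u).$$

(c) Put $u=x/n$ and $U=\sup_{f\in\mathcal F}\int\Pi(f\circ\tau)\,d\mu_n$. Each $f\circ\tau$ belongs to $\mathcal F$, and its two conditional expectations are 1-Lipschitz. Kantorovich duality therefore gives
$$|U-\mathcal W_1(\tau\mu_n,\tau\gamma)|\le\mathcal W_1(\alpha_n,\gamma_1)+\mathcal W_1(\beta_n,\gamma_1).\tag{9}$$
In particular, $\mathbb EU\le C\sqrt{\log n/n}=o(\sqrt u)$.

The functions $\Pi(f\circ\tau)$ are centered, bounded by $8R$, and have variance at most $K_1^2/2$. They form a class that is separable in the uniform norm. Moreover, $R\,\mathbb EU\to0$ and $Ru=o(\sqrt u)$. So Lemma A.1(d) gives $\mathbb P(U>t_0)\le e^{-x}$ for some $t_0=(K_1+o(1))\sqrt u$.

Let $J(\mathbf S)=\mathcal W_1(\alpha_n,\gamma_1)+\mathcal W_1(\alpha_n,\lambda_n)$, and define $J(\mathbf T)$ in the same way from $\beta_n$. Their common mean $j_n$ is at most $Cn^{-1/2}$. By (9) and Lemma A.2,
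$$\widehat{CD}_1\le U+J(\mathbf S)+J(\mathbf T)+Cu.$$
With the same $C$, let $\mathcal E=\{\widehat{CD}_1>t_0+8j_n+Cu\}$. By the independence noted above and Markov's inequality, each of $J(\mathbf S)$ and $J(\mathbf T)$ exceeds $4j_n$ with conditional probability at most $1/4$ given $\mathcal E$. Hence
$$\tfrac12\mathbb P(\mathcal E)\le\mathbb P(U>t_0)\le e^{-x}.$$
Since $8j_n+Cu=o(\sqrt u)$, this proves (c). ∎

### B.6 Proof of Theorem 4.2

(a) Take $x=(1+\varepsilon/4)\log p$ in Theorem 4.1(a) if $r=2$, noting that $b_n=o(\delta_*)$, and in Theorem 4.1(c) if $r=1$. For large $n$, the probability that some inactive statistic reaches $(1+\varepsilon/2)\delta_*$ is at most $2p^{-\varepsilon/4}$.

Next, use the first bound in (1) with $x=(k+1)\log n$. With probability at least $1-1/n$, every active statistic is at least
$$\delta-O\big(\sqrt{\log^rn/n}\big)=\delta-o(\delta_*).$$
This exceeds $(1+\varepsilon/2)\delta_*$ for large $n$.

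(b) Put $\eta=\varepsilon/2$ and $\theta=(1-\eta)\sqrt{2\log p/n}$, so that $\theta\to0$. We use Lemma A.7 with $\nu_0=\gamma$.

For $r=2$, take $\nu_1=N_\theta$. Its signal is at least $(1-\eta)\delta_*$ by Lemma A.6(a).

For $r=1$, fix a bounded $f\in\mathcal F$ with $\|\Pi f\|_{L^2(\gamma)}\ge(1-\eta)K_1/\sqrt2$. Such a function exists, because truncations of a member of $\mathcal F$ stay in $\mathcal F$ and converge in $L^2(\gamma)$. Put $h=\Pi f/\|\Pi f\|_{L^2(\gamma)}$ and $d\nu_1=(1+\theta h)\,d\gamma$. The function $h$ is bounded, and both of its conditional expectations vanish. So for large $n$, $\nu_1$ is a probability law with standard Gaussian marginals, and
$$\mathcal W_1(\nu_1,\gamma)\ge\theta\int fh\,d\gamma=\theta\|\Pi f\|_{L^2(\gamma)}\ge(1-\eta)^2\delta_*\ge(1-\varepsilon)\delta_*.$$

In both cases, $\log(d\nu_1/d\gamma)$ has mean $(1+o(1))\theta^2/2$ and variance $O(\theta^2)$ under $\nu_1$. This follows from Lemma A.6(a) for $r=2$, and from a Taylor expansion for $r=1$. Thus, under $\mathbb P_1$, $\log\Lambda_1$ has mean $(1+o(1))(1-\eta)^2\log p$ and variance $O(\log p)$.

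Take $M=p^{1-\eta}$. Chebyshev's inequality gives $\mathbb P_1(\Lambda_1>M)\to0$, and $Md/p\le n^kp^{-\eta}\to0$. Lemma A.7 completes the proof. ∎
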